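# Fitting Block Models to Arbitrary Graphs: Constant-Factor Model Mismatch via Spectral Rounding of Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed graph rarely follows a stochastic block model, so a basic task in community detection is to find the block model that comes closest to it. We give a polynomial-time algorithm for this task that assumes nothing about the graph. For every $K$ and $\varepsilon\in(0,1]$, it returns at most $(1+\varepsilon)K$ communities. Their mismatch is within a factor $O(\varepsilon^{-1/2})$ of the best $K$-community model in spectral norm, or within a factor $O(\varepsilon^{-1})$ in cut norm. These factors do not depend on $K$ or on the size or density of the graph. The second guarantee is a weak regularity lemma that is optimal up to constants on each input.

Both guarantees follow from one rounding theorem. For every positive semidefinite reversible Markov matrix $P$ of trace at most $K$, there is a partition into at most $(1+\varepsilon)K$ blocks whose averaging matrix $\Pi$ satisfies $I-\Pi\preceq (C/\varepsilon)(I-P)$. The order $1/\varepsilon$ is optimal. We also determine, community by community, how many membership errors a given mismatch can cause.

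## I. Introduction

Guarantees for community detection usually assume that the graph was drawn from a generative model such as the stochastic block model (SBM) [2]. Chen and Wu [1] proposed to account for the failure of this assumption. They score a partition by a detection loss plus a *model mismatch*, one choice of which is the spectral radius of the adjacency matrix minus its fitted block model. Their search covers only the few partitions produced by spectral clustering, and their detectability analysis assumes an exact SBM. This leaves two questions. Can the mismatch be minimized over all partitions of an arbitrary graph? What does a small mismatch imply about the communities?

The difficulty is that mismatch is a maximum over test vectors, whereas K-means controls a sum over coordinates. A partition with optimal K-means cost can put all of its error in one direction. The published guarantees that we know of lose a factor growing with $K$, lose a power of the error, or treat $K$ as a constant (Sec. VI).

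We develop a method, SBM-FIT, with two features.

- **One partition for all test vectors.** A convex relaxation is rounded in the positive semidefinite order, so the same rounding serves several mismatch metrics.
- **A certificate of fit.** The relaxation bounds from below the mismatch of every $K$-community model. The output matches this bound up to a constant factor.

Our contributions are as follows.

- We prove the rounding theorem, with the optimal trade-off between accuracy and the number of blocks (Theorem 1 and Sec. III-C).
- We obtain constant-factor block model fitting in spectral norm, in every Schatten $p$-norm with $p\ge2$, and in cut norm (Theorem 2).
- We bound the error in each community by the mismatch and a computable margin, and we prove a converse (Theorem 3).

The constant factors use $\varepsilon K$ extra communities. We do not settle whether they can be achieved with exactly $K$. The absolute constants are large and have not been optimized.

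## II. General Framework

### A. Notations

The node set is $V=\{1,\dots,n\}$ and $A$ is the adjacency matrix. Nodes have weights $w_x>0$, equal to $1$ unless stated otherwise. We write $w(U)=\sum_{x\in U}w_x$ and $\langle f,g\rangle_w=\sum_xw_xf(x)g(x)$.

The Euclidean norm is $|\cdot|$. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^TY$, the positive semidefinite order is $\preceq$, the Schatten norms are $\|\cdot\|_{S_p}$, and the spectral norm is $\|\cdot\|=\|\cdot\|_{S_\infty}$. We also use
$$\|X\|_\square=\max_{U,U'}|\mathbf 1_U^TX\mathbf 1_{U'}|,\qquad \|X\|_{\infty\to1}=\max_{\|v\|_\infty\le1}\|Xv\|_1,$$
which satisfy $\|X\|_\square\le\|X\|_{\infty\to1}\le4\|X\|_\square$. The letter $C$ denotes absolute constants.

### B. Preliminaries

**Block models.** A *$K$-block model* is a symmetric matrix that is constant on each $V_k\times V_\ell$, for some partition of $V$ into at most $K$ blocks $V_k$. The *averaging matrix* $\Pi$ of a partition replaces a function by its weighted mean on each block.

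**Model mismatch.** The model fitted to a partition is $\Pi A\Pi$. Its mismatch in a norm $\|\cdot\|_*$ is
$$R_*=\|A-\Pi A\Pi\|_*.$$
In spectral norm this differs by at most $1$ from the metric $R_1$ of [1], which treats the diagonal separately. In cut norm, $R_\square\le\delta n^2$ means that the partition is *weakly $\delta$-regular* in the sense of Frieze and Kannan [3].

### C. Problem Formulation

Given $A$ and $K$, we seek a partition with about $K$ blocks whose mismatch is comparable to
$$\mathrm{OPT}_K=\min\{\|A-B\|_*:\ B\text{ is a }K\text{-block model}\}.$$
We impose no randomness, balance, separation or eigengap condition. The running time must be polynomial in $n$ for all $K\le n$.

## III. Theoretical Foundation: Rounding Soft Partitions

### A. Soft Partitions

A *soft partition* is an $n\times n$ matrix $P$ with nonnegative entries and unit row sums such that
$$w_xP_{xy}=w_yP_{yx}\quad\text{and}\quad\langle f,Pf\rangle_w\ge0\ \text{ for all }f.$$
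Its eigenvalues lie in $[0,1]$. With a trace constraint, these matrices form the feasible set of the Peng–Wei relaxation of K-means [4].

For a map $F$ from $V$ to a Euclidean space, define
$$\mathcal E_P(F)=\tfrac12\sum_{x,y}w_xP_{xy}|F(x)-F(y)|^2.$$
For scalar $f$ this equals $\langle f,(I-P)f\rangle_w$. An averaging matrix $\Pi$ is a soft partition whose trace is its number of blocks. In that case $\mathcal E_\Pi(F)=\sum_xw_x|F(x)-\Pi F(x)|^2$ is the K-means cost.

### B. Theoretical Guarantees on Rounding

We first round for one embedding that is fixed in advance.

**Lemma 1 (rounding for one embedding).** *Let $P$ be a soft partition, $K\ge\operatorname{tr}P$ an integer, and $F$ a Euclidean embedding of $V$. One can find in polynomial time a set $O$ of at most $K$ nodes such that*
$$\sum_xw_x\min_{o\in O}|F(x)-F(o)|^2\le192\,\mathcal E_P(F).$$

The proof is in Appendix A. The main theorem reverses the order of the quantifiers: one partition works for every embedding.

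**Theorem 1 (spectral rounding of partitions).** *Let $P$ be a soft partition, with arbitrary node weights. Let $K\ge\operatorname{tr}P$ and $0\le s\le K$ be integers. One can find in polynomial time a partition with at most $K+s$ blocks such that*
$$\mathcal E_\Pi(f)\le\frac{CK}{s+1}\,\mathcal E_P(f)\qquad\text{for all }f:V\to\mathbb R.\tag{1}$$
*In particular, $s=\lfloor\varepsilon K\rfloor$ gives the factor $C/\varepsilon$.*

*Proof.* Appendix B contains the full argument, which has five steps.

**Step 1.** Reduce (1) to a spectral norm bound on the within-block scatter of an embedding in dimension at most $2K$.

**Step 2.** Measure the scatter by a barrier potential, held at a level proportional to $s+1$.

**Step 3.** Use the barrier to define a metric, and apply Lemma 1 in this metric to obtain much better centers.

**Step 4.** Show that either swapping in one of these centers is a small, profitable change, or splitting off a set gains more than merging two blocks costs.

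**Step 5.** Iterate $O(K\log 2K)$ times. ∎

**Corollary 1.**

*(a) The partition in Theorem 1 also satisfies, for all $f$,*
$$\sum_{x,y}w_x\Pi_{xy}|f(x)-f(y)|\le\frac{CK}{s+1}\sum_{x,y}w_xP_{xy}|f(x)-f(y)|.$$

*(b) Let a graph have positive degrees $d_x$ and normalized Laplacian eigenvalues $\lambda_k$, and take $w_x=d_x$. For each $t>0$ there is a partition with at most $2\lceil\sum_ke^{-t\lambda_k}\rceil$ blocks such that, for all $f$,*
$$\sum_xd_x(f(x)-\Pi f(x))^2\le Ct\sum_{\text{edges }xy}(f(x)-f(y))^2.$$

*(c) Let $X,Y$ be finitely valued random variables with $\chi^2$-mutual information at most $K-1$. There is a deterministic map $q$ with at most $(1+\varepsilon)K$ values such that, for all $f$,*
$$\mathbb E\operatorname{Var}(f(X)\mid q(X))\le(C/\varepsilon)\,\mathbb E\operatorname{Var}(f(X)\mid Y).$$

*Proof.* For (a), apply (1) to $\mathbf 1_{\{f>t\}}$ and integrate over $t$.

For (b), take $P=\exp(-t(I-D^{-1}A))$, where $D$ is the degree matrix, and use $1-e^{-t\lambda}\le t\lambda$.

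For (c), let $w$ be the law of $X$ and put $Pf=\mathbb E[\mathbb E[f(X)\mid Y]\mid X]$. This is a soft partition with trace $\sum_{x,y}\Pr(y\mid x)\Pr(x\mid y)\le K$, and $\mathcal E_P(f)=\mathbb E\operatorname{Var}(f(X)\mid Y)$. ∎

### C. Case Study: The Symmetric SBM

Take $L=K+s+1$ equal communities with averaging matrix $\Pi_0$, and let
$$P=(1-q)\Pi_0+\frac qn\mathbf 1\mathbf 1^T,\qquad q=\frac{s+1}{K+s}.$$
This is the random walk on the edge probability matrix of a symmetric SBM. The statistic $\theta=\sum_{k=2}^L(1-\lambda_k)$ of [1] equals $(L-1)(1-q)$, so $\operatorname{tr}P=1+\theta=K$.

Any averaging matrix $\Pi$ with at most $K+s$ blocks has rank less than $L$. It therefore annihilates some nonzero $f$ in the range of $\Pi_0$. For this $f$,
$$\mathcal E_\Pi(f)=|f|^2,\qquad\mathcal E_P(f)\le q|f|^2.$$
The factor in (1) must thus be at least $(K+s)/(s+1)$. **Theorem 1 is optimal up to an absolute constant for all $K$ and $s$.**

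## IV. Community Detection Algorithms Using SBM-FIT

### A. SBM-FIT Meta Algorithm

> **Algorithm 1 (SBM-FIT).**
>
> **Input:** $A$, $K$, $\varepsilon$, and a convex objective $\Psi$.
>
> **Output:** at most $(1+\varepsilon)K$ communities and their fitted model.
>
> 1. Minimize $\Psi(P)$ over soft partitions with $\operatorname{tr}P\le K$. Call the minimum $\Psi_K$.
> 2. Round the minimizer by Theorem 1 with $s=\lfloor\varepsilon K\rfloor$.
> 3. Return the partition and $\Pi A\Pi$.

### B. SBM-FIT via the Spectral and Cut Norms

**Schatten norms.** For $2\le p\le\infty$, take $\Psi(P)=\|A(I-P)A\|_{S_{p/2}}$ and set $\ell_K=\sqrt{\Psi_K}$.

**Cut norm.** Let $a_x$ be row $x$ of $A$. Let $\Gamma(P)$ be the $n^2\times n$ matrix whose row $(x,y)$ is $P_{xy}(a_x-a_y)$. Take $\Psi(P)=\|\Gamma(P)\|_{\mathrm G}$ and set $\ell_K=\Psi_K/16$. Here
$$\|X\|_{\mathrm G}=\max\Big\{\sum_{i,j}X_{ij}\,u_i^Tv_j:\ u_i,v_j\text{ unit vectors}\Big\}.$$

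**Theorem 2 (constant-factor model mismatch).** *For every graph, every $K$ and every $\varepsilon\in(0,1]$, we have $\ell_K\le\mathrm{OPT}_K$ in the chosen norm. The output of Algorithm 1 has at most $(1+\varepsilon)K$ communities and satisfies, respectively,*
$$R_{S_p}\le C\varepsilon^{-1/2}\,\ell_K\quad(2\le p\le\infty),\qquad R_\square\le C\varepsilon^{-1}\,\ell_K.$$

The proof is in Appendix C. It applies to every real symmetric matrix $A$.

In particular, suppose a graph has a weakly $\delta$-regular partition with $K$ parts. Algorithm 1 then finds a weakly $O(\delta/\varepsilon)$-regular partition with at most $(1+\varepsilon)K$ parts. Because the error is linear in $\delta$, the statement remains meaningful for sparse graphs.

When the number of communities is penalized, as in the model selection framework of [1], the extra communities can be absorbed into the approximation factor.

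**Corollary 2 (model selection).** *Let $\psi\ge0$ be nondecreasing with $\psi(2K)\le c\,\psi(K)$, and let $\alpha\ge0$. For each norm in Theorem 2, the minimum over all partitions of*
$$\psi(\text{number of blocks})+\alpha R_*$$
*can be approximated within a factor $\max(c,C)$ in polynomial time.*

*Proof.* Run Algorithm 1 with $\varepsilon=1$ for $K=1,\dots,n$ and keep the best output. The run whose $K$ is the size of an optimal partition attains the bound. ∎

### C. Computational Complexity Analysis

We count arithmetic operations, with eigendecomposition and scalar root finding as standard primitives.

Step 1 is a convex program in $O(n^2)$ variables. For the spectral and cut norms it is a semidefinite program of polynomial size, using in the second case the semidefinite dual of $\|\cdot\|_{\mathrm G}$.

A small constant additive accuracy suffices for the guarantees relative to $\mathrm{OPT}_K$. Indeed, if $A$ has at most $K$ distinct rows, an exact fit is immediate. Otherwise every $K$-block model differs from $A$ by at least $1/2$ in some entry, so $\mathrm{OPT}_K\ge1/2$.

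Step 2 is deterministic. It uses one $n\times n$ eigendecomposition and $O(K\log2K)$ iterations of $O(n^3)$ operations each.

## V. Performance Evaluation

The evaluation is analytical, and all mismatches in Sec. V-A are in spectral norm.

### A. Community Detectability under Model Mismatch

Let $B$ be a block model with communities $V_1,\dots,V_K$, where $K\ge2$, and distinct rows $b_1,\dots,b_K\in\mathbb R^n$. Define the *margin* $\gamma_k$ of community $k$, and a number $\Delta_k$, by
$$\gamma_k^2=\min_z\Big\|\sum_{\ell\ne k}z_\ell(b_k-b_\ell)(b_k-b_\ell)^T\Big\|,\qquad\Delta_k=\max_\ell|b_k-b_\ell|.$$
The minimum is over probability vectors $z$, so $\gamma_k^2$ is the value of a semidefinite program.

**Theorem 3 (detectability under mismatch).** *Let $A$ be any adjacency matrix with $\|A-B\|\le\sigma$.*

*(a) Take a partition with mismatch $R$. Let $U_k$ be the union of its blocks in which $V_k$ has a strict majority. Then*
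$$|U_k\,\triangle\,V_k|\le\frac{2(R+\sigma)^2}{\gamma_k^2}\qquad\text{for every }k.$$
*For the output of Algorithm 1, this is at most $C\sigma^2/(\varepsilon\gamma_k^2)$.*

*(b) Any $t$ nodes of $V_k$ can be moved to the other communities so that the resulting partition has mismatch at most $2(\sigma+\gamma_k\sqrt t+\Delta_k)$.*

The proof is in Appendix D.

For fixed $\varepsilon$ and $\sigma\ge\Delta_k$, the ratio $|V_k|\gamma_k^2/\sigma^2$ separates two regimes. When it is large, $V_k$ is a union of output blocks up to a small fraction of its size, however weak the other communities are. When it is at most $1$, the whole community can be erased by a partition with mismatch at most $6\sigma$.

The sets $U_k$ are disjoint. Hence, if all of them are nonempty, all but at most $\varepsilon K$ are single output blocks.

Part (a) also gives a quality check computable from the data. Take $B$ to be the fitted model, after combining blocks with identical rows. Its margins then bound how far each community can be from a union of blocks of any other partition that fits comparably well.

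### B. Comparison to Baseline Methods

| Method | Norm | Blocks | Mismatch |
|---|---|---|---|
| K-means after rank-$K$ projection [5], [6] | spectral | $K$ | $O(\sqrt K)\,\mathrm{OPT}_K$ |
| Frieze–Kannan [3] | cut | $2^{O(1/\delta^2)}$ | $\delta n^2$ |
| K-median in the similarity metric [8] | cut | $K$ | $O(n\sqrt{\mathrm{OPT}_K})$ |
| SBM-FIT | spectral | $(1+\varepsilon)K$ | $O(\varepsilon^{-1/2})\,\mathrm{OPT}_K$ |
| SBM-FIT | cut | $(1+\varepsilon)K$ | $O(\varepsilon^{-1})\,\mathrm{OPT}_K$ |

Extra blocks alone do not remove the loss of K-means. Consider $2m$ widely separated pairs of points. In $m$ pairs the differences are $\sqrt2e_1,\dots,\sqrt2e_m$, and in the other $m$ pairs the difference is $e_0$. Here $e_0,\dots,e_m$ are orthonormal.

With $K=3m$, merging the pairs of the first kind leaves a residual of spectral norm $1$. Optimal K-means with $\lfloor7K/6\rfloor$ clusters instead merges at least $m/2$ pairs of the second kind. Its residual has spectral norm at least $\sqrt m/2$.

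## VI. Related Work

Under an exact SBM, spectral methods now reach the Kesten–Stigum threshold; see Dong and McKenzie [19] for a recent result. Semidefinite programs tolerate several kinds of deviation from a random model [20], [21]. Without a model, higher-order Cheeger inequalities relate eigenvalues to sets of low conductance [22], and Li [23] recently obtained the sharp form. Oveis Gharan and Trevisan [24] partition graphs into induced expanders. These results do not compare a fitted block model with the best one.

Kumar and Kannan [5] and Awasthi and Sheffet [6] analyze clustering in terms of the spectral norm of the residual. The closest work to our spectral result is that of Sinop [7]. For orthonormal $K$-dimensional embeddings, he obtains exactly $K$ clusters with spectral error of the order of the square root of the optimum. Our error is linear in the optimum and the matrix is arbitrary, at the price of extra clusters.

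For the cut norm, the similarity metric of Lovász and Szegedy [8] relates weak regularity to K-median, again with a square-root loss. Fox, Lovász and Zhao [9] find nearly optimal Szemerédi-regular partitions when the number of parts and the accuracy are constants. Our use of Grothendieck's inequality follows Alon and Naor [10].

The proof of Theorem 1 draws on several earlier ideas:

- The second half of Appendix A is the filtering and rounding of Charikar, Guha, Tardos and Shmoys [11].
- The pairing of centers comes from local search analysis [12], [13], and the merge cost is Ward's [14].
- The barrier is that of Batson, Spielman and Srivastava [15]. It was combined with swaps by Allen-Zhu, Li, Singh and Wang [16] and by Lau and Zhou [17].

The works [15]–[17] select terms from a fixed sum of rank-one matrices. Here every node must be assigned, and all nodes share a limited set of centers.

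## VII. Conclusion and Future Work

A soft partition can be replaced by a true partition of nearly the same size while increasing the energy of every function by at most a constant factor. Consequently, block model mismatch can be minimized and certified up to a constant on every graph, given a small proportion of extra communities.

The main open question concerns exactly $K$ communities. Sec. III-C rules out a constant in (1) when $s=0$, but it does not rule out a stronger relaxation or another algorithm. Practical constants and faster implementations also remain open.

## References

[1] P.-Y. Chen and L. Wu, "Revisiting spectral graph clustering with generative community models," arXiv:1709.04594, 2017.

[2] P. W. Holland, K. B. Laskey, and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, 1983.

[3] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

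[4] J. Peng and Y. Wei, "Approximating K-means-type clustering via semidefinite programming," *SIAM J. Optim.*, 2007.

[5] A. Kumar and R. Kannan, "Clustering with spectral norm and the k-means algorithm," *FOCS*, 2010.

[6] P. Awasthi and O. Sheffet, "Improved spectral-norm bounds for clustering," *APPROX*, 2012.

[7] A. K. Sinop, "How to round subspaces: A new spectral clustering algorithm," *SODA*, 2016.

[8] L. Lovász, *Large Networks and Graph Limits*, Ch. 13, AMS, 2012.

[9] J. Fox, L. M. Lovász, and Y. Zhao, "On regularity lemmas and their algorithmic applications," *Combin. Probab. Comput.*, 2017.

[10] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, 2006.

[11] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *J. Comput. Syst. Sci.*, 2002.

[12] V. Arya et al., "Local search heuristics for k-median and facility location problems," *SIAM J. Comput.*, 2004.

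[13] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554, 2008.

[14] J. H. Ward, "Hierarchical grouping to optimize an objective function," *J. Amer. Statist. Assoc.*, 1963.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[16] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, "Near-optimal discrete optimization for experimental design: A regret minimization approach," *Math. Program.*, 2021.

[17] L. C. Lau and H. Zhou, "A spectral approach to network design," *STOC*, 2020.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[19] D. Dong and T. McKenzie, "Bethe Hessian recovery through the Kesten–Stigum regime," arXiv:2610.41802, 2026.

[20] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," arXiv:1411.4686, 2014.

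[21] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Learning communities in the presence of errors," arXiv:1511.03229, 2015.

[22] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," arXiv:1111.1055, 2011.

[23] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[24] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," arXiv:1309.3223, 2013.

# Supplementary Material

## Appendix A. Proof of Lemma 1

### A. A fractional assignment

Put $d_{xb}=|F(x)-F(b)|$ and $y_b=P_{bb}$. Since $1$ is an eigenvalue of $P$, we have $1\le\sum_by_b\le K$. Let $\rho_x$ be the least radius with $\sum_{b:\,d_{xb}\le\rho_x}y_b\ge1$. The triangle inequality gives $|\rho_x-\rho_b|\le d_{xb}$.

Choose $z_{xb}\in[0,y_b]$ with $\sum_bz_{xb}=1$, taking $z_{xb}=y_b$ if $d_{xb}<\rho_x$ and $z_{xb}=0$ if $d_{xb}>\rho_x$. Set $h_{xb}=\sqrt{(\rho_x^2-d_{xb}^2)_+}$. The fractional cost of $x$ is
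$$c_x:=\sum_bz_{xb}d_{xb}^2=\rho_x^2-\sum_by_bh_{xb}^2.$$

The symmetric matrix $(w_xP_{xb})$ is positive semidefinite, so $(w_xP_{xb})^2\le(w_xy_b)(w_by_x)$. Therefore
$$w_xy_bh_{xb}^2+w_by_xh_{bx}^2\ge2w_xP_{xb}h_{xb}h_{bx}.$$
Summing over ordered pairs and using reversibility gives
$$\Lambda:=\sum_xw_xc_x\le\sum_{x,b}w_xP_{xb}\Big(\frac{\rho_x^2+\rho_b^2}2-h_{xb}h_{bx}\Big).$$

Since $\rho_x^2\le h_{xb}^2+d_{xb}^2$, the bracket is at most $d_{xb}^2+\frac12(h_{xb}-h_{bx})^2$. Also $\rho_x-d_{xb}\le h_{xb}\le\rho_x$, so $|h_{xb}-h_{bx}|\le2d_{xb}$. The bracket is thus at most $3d_{xb}^2$, and $\Lambda\le6\mathcal E_P(F)$.

### B. Rounding the assignment

Scan the nodes in increasing order of $c_x$. If an earlier representative $a$ has $d_{xa}^2\le8c_x$, attach $x$ to $a$. Otherwise make $x$ a representative, attached to itself. The attachments cost at most $8\Lambda$. If $m_a$ is the weight attached to $a$, then $\sum_am_ac_a\le\Lambda$.

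Let $r$ be the number of representatives. If $r\le K$, we are done. Otherwise let $d_a$ be the distance from $a$ to its nearest other representative. By construction, $\eta_a:=4c_a/d_a^2<1/2$.

The open balls of radius $d_a/2$ about the representatives are disjoint. By Markov's inequality, the ball about $a$ has $y$-mass at least $1-\eta_a$. Hence
$$\sum_a2\eta_a\ge2(r-K),\qquad\sum_a2\eta_a\,m_ad_a^2\le8\Lambda.$$
As $2\eta_a\le1$, there are at least $2(r-K)$ representatives, and the $2(r-K)$ smallest values of $m_ad_a^2$ sum to at most $8\Lambda$.

Join each representative to its nearest neighbor, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it can be 2-colored. Among the $2(r-K)$ selected representatives, delete $r-K$ of one color. The nearest neighbor of each deleted representative survives. The remaining $K$ nodes therefore have cost at most $2(8\Lambda+8\Lambda)\le192\,\mathcal E_P(F)$. ∎

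## Appendix B. Proof of Theorem 1

Throughout this appendix,
$$N=K+s,\qquad\kappa=10^{-8}(s+1),\qquad u_0=192\cdot10^6\,(3+4K/\kappa).$$
Since $s+1\le2K$, we have $u_0+2\le CK/(s+1)$.

### A. Reduction to dimension at most $2K$

Let $\varphi_i$ be a $w$-orthonormal eigenbasis of $P$, with eigenvalues $p_1\ge p_2\ge\cdots$. The number $d$ of eigenvalues above $1/2$ is at most $2K$. For $i\le d$, put $q_i=1-p_i$ if $p_i<1$, and $q_i=w_{\min}/(4u_0w(V))$ if $p_i=1$. Define
$$F(x)=\big(\varphi_i(x)/\sqrt{q_i}\big)_{i\le d}.$$
Then $\mathcal E_P(v^TF)\le|v|^2$ for all $v\in\mathbb R^d$. Consequently
$$\mathcal E_P(W^{1/2}F)\le\operatorname{tr}W\qquad\text{for all }W\succeq0.\tag{S1}$$

The *scatter* of a partition is
$$S=\sum_xw_xr_xr_x^T,\qquad r_x=F(x)-\Pi F(x).$$
We claim that it suffices to find a partition with at most $N$ blocks and $S\preceq u_0I$. Such a partition satisfies
$$\mathcal E_\Pi\Big(\sum_{i\le d}a_i\varphi_i\Big)\le u_0\sum_{i\le d}q_ia_i^2.$$

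If $h$ is the indicator of a communicating class of $P$, this gives $\mathcal E_\Pi(h)\le w_{\min}/4$. A block meeting both the class and its complement would contribute at least $w_{\min}/2$. Thus $\Pi h=h$. These indicators span the eigenspace of $1$.

Now write $f=f_0+f_1+f_2$ according to the eigenvalue ranges $\{1\}$, $(1/2,1)$ and $[0,1/2]$. Then
$$\sqrt{\mathcal E_\Pi(f)}\le\sqrt{u_0\mathcal E_P(f_1)}+\sqrt{2\mathcal E_P(f_2)}\le\sqrt{(u_0+2)\mathcal E_P(f)},$$
which proves the claim.

### B. Two auxiliary lemmas

We use two standard properties of scatter. First, if nodes are assigned to arbitrary centers, replacing each center by its block mean decreases $\sum_xw_xr_xr_x^T$ in the order $\preceq$. Second, merging blocks $a,b$ with weights $w_a,w_b$ and means $c_a,c_b$ adds
$$\frac{(c_a-c_b)(c_a-c_b)^T}{1/w_a+1/w_b}$$
to the scatter.

**Lemma 2 (a cheap merge).** *Let a partition have $r>K$ blocks, and let $G$ be any Euclidean embedding. Some merge of two blocks increases $\mathcal E_\Pi(G)$ by at most*
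$$\frac{\big(\sqrt{\mathcal E_P(G)}+\sqrt{\mathcal E_\Pi(G)}\big)^2}{r-K}.$$

*Proof.* Put $e_{ab}=\sum_{x\in a,\,y\in b}w_xP_{xy}$. Since $P$ is positive semidefinite, $\sum_ae_{aa}/w_a=\operatorname{tr}(\Pi P)\le K$. With $c_a$ the block means of $G$, we obtain
$$\sum_{a<b}e_{ab}\Big(\frac1{w_a}+\frac1{w_b}\Big)\ge r-K,\qquad\sum_{a<b}e_{ab}|c_a-c_b|^2=\mathcal E_P(\Pi G).$$
Some merge therefore costs at most $\mathcal E_P(\Pi G)/(r-K)$. Finally, $\sqrt{\mathcal E_P}$ is a seminorm, and $\mathcal E_P(G-\Pi G)\le\mathcal E_\Pi(G)$ because the eigenvalues of $I-P$ are at most $1$. ∎

For a symmetric $d\times d$ matrix $T\prec I$, define the barrier
$$\Phi(T)=\operatorname{tr}(I-T)^{-1}-d.$$
It is monotone in the order $\preceq$.

**Lemma 3 (barrier update).** *Let $M=(I-T)^{-1}$. Suppose $X,Y\succeq0$ and $\langle M,X+Y\rangle\le1/400$. Then $T+X-Y\prec I$ and*
$$\Phi(T+X-Y)\le\Phi(T)+1.01\langle M^2,X\rangle-0.99\langle M^2,Y\rangle.$$

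*Proof.* Put $X'=M^{1/2}XM^{1/2}$, $Y'=M^{1/2}YM^{1/2}$ and $Z=X'-Y'$. All three have spectral norm at most $1/400$. Thus $I-Z\succ0$, and
$$(I-Z)^{-1}\preceq I+Z+2Z^2\preceq I+Z+4(X'^2+Y'^2)\preceq I+Z+0.01(X'+Y').$$
Take traces in $(I-T-X+Y)^{-1}=M^{1/2}(I-Z)^{-1}M^{1/2}$. ∎

### C. The potential and its metric

For a nonzero scatter $S$, let $u(S)$ be the unique $u>\|S\|$ with $\Phi(S/u)=\kappa$. Put $u(0)=0$. We will show that a partition with at most $N$ blocks and $u=u(S)\ge u_0$ can be improved.

Rescale $F$ by $u^{-1/2}$, so that the scatter becomes $T=S/u$. Define
$$M=(I-T)^{-1},\qquad g=\langle M^2,T\rangle,\qquad H=\frac{M^2}{g},\qquad J=\frac{M}{100\kappa},\qquad W=H+J.$$
The matrix $H$ measures progress, and $J$ controls the step size in Lemma 3. Since $\langle M,T\rangle=\Phi(T)=\kappa$,
$$\langle H,T\rangle=1,\qquad\langle J,T\rangle=0.01.\tag{S2}$$
Also $g\ge\kappa$, $\operatorname{tr}M=d+\kappa$ and $\operatorname{tr}M^2=d+\kappa+g$. Therefore $\operatorname{tr}W\le3+4K/\kappa$.

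From now on, distances are measured by $|v|_W=(v^TWv)^{1/2}$. By (S1) and the choice of $u_0$, the rescaled embedding satisfies
$$\mathcal E_P(W^{1/2}F)\le\frac{\operatorname{tr}W}{u}\le\frac{10^{-6}}{192}.\tag{S3}$$

Lemma 1 supplies a set $O$ of at most $K$ *reference centers*. Let $o(x)$ be the one nearest to $F(x)$, let $\tau_x$ be its distance from $F(x)$, and put $V_o=\{x:o(x)=o\}$. Put $\rho_x=|r_x|_W$, and define the *mass* of a node set by $\mu(U)=\sum_{x\in U}w_x\rho_x^2$. Then
$$\mu(V)=1.01,\qquad\sum_xw_x\tau_x^2\le10^{-6}.\tag{S4}$$

A *move* consists of matrices $X\succeq0$ and $0\preceq Y\preceq T$, together with a partition into at most $N$ blocks whose scatter $T'$ satisfies $T'\preceq T+X-Y$. Define
$$\text{size}=\langle W,X+Y\rangle,\qquad\text{gain}=0.99\langle H,Y\rangle-1.01\langle H,X\rangle.$$

### D. Existence of a profitable move

**Lemma 4.** *There is a move with size at most $z_0:=1000/(s+1)$ and gain at least $0.4/K$.*

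*Proof.* Take the block means as the current centers. If necessary, add copies with empty blocks so that there are exactly $N$ centers. For $o\in O$, let $\pi(o)$ be a nearest current center.

**Pairing.** If $o$ is the only preimage of $\pi(o)$, set $a(o)=\pi(o)$. Suppose $m$ reference centers remain. They have at most $m/2$ images. Since $N\ge|O|$, at least $m/2$ current centers lie outside the image of $\pi$. Choose the remaining $a(o)$ among these, using each at most twice. In all cases,
$$\pi(o')\ne a(o)\quad\text{whenever }o'\ne o.$$

**Swaps.** The swap at $o$ opens $o$ and closes $a(o)$. It sends $V_o$ to $o$. Let $U_o$ be the block of $a(o)$ with $V_o$ removed. The swap sends each $x\in U_o$ to $\pi(o(x))$, which is still open.

The new distance is $\tau_x$ for $x\in V_o$. For $x\in U_o$, the old center of $x$ is within $\tau_x+\rho_x$ of $o(x)$, and hence so is $\pi(o(x))$. The new distance is then at most $\rho_x+2\tau_x$.

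Let $Y_o$ and $X_o$ be the weighted sums of outer products of the old and new residuals over $V_o\cup U_o$. After recentering, this is a move.

Each node belongs to one $V_o$ and to at most two sets $U_o$, so $\sum_oY_o\preceq3T$. By (S4) and Cauchy–Schwarz,
$$\sum_xw_x\big[\tau_x^2+2(4\rho_x\tau_x+4\tau_x^2)\big]<0.01.$$
Thus every $O'\subseteq O$ satisfies
$$\sum_{o\in O'}\langle W,Y_o-X_o\rangle\ge\sum_{o\in O'}\mu(V_o)-0.01.\tag{S5}$$
Taking $O'=O$ shows that the sizes of all swaps sum to at most $3.03+2.03<6$. Call $o$ *small* if its swap has size at most $z_0$, and *large* otherwise. At most $6/z_0$ reference centers are large.

**Case 1: the sets $V_o$ with $o$ small have total mass at least $1/2$.** The gain of a swap is at least
$$\langle W,Y_o-X_o\rangle-\langle J,Y_o\rangle-0.01\langle W,X_o+Y_o\rangle.$$
By (S2) and (S5), the gains of the small swaps sum to at least $0.49-0.03-0.06=0.4$. One of them has gain at least $0.4/K$.

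**Case 2: otherwise.** The sets $V_o$ with $o$ large have total mass above $0.51$. Call $x$ *good* if
$$\tau_x^2\le\rho_x^2/10\quad\text{and}\quad r_x^TJr_x\le\rho_x^2/10.$$
By (S2) and (S4), the other nodes have mass at most $10(10^{-6}+0.01)<0.11$. Hence some $V_o$ contains good nodes of total mass at least $0.4z_0/6$. This exceeds $z_1:=50/(s+1)$.

Open one additional center in one of two ways.

- If a good node $x$ has mass at least $z_1$, make it a singleton. Put $X_1=0$, and let $Y\preceq w_xr_xr_x^T$ be the multiple of $r_xr_x^T$ with $\langle W,Y\rangle=z_1$.
- Otherwise choose good nodes of $V_o$ with total mass in $[z_1,2z_1]$ and send them to $o$. Let $Y$ and $X_1$ be their old and new residual matrices.

In both cases, with $b=\langle W,Y\rangle\in[z_1,2z_1]$,
$$\langle H,Y\rangle\ge0.9b,\qquad\langle W,X_1\rangle\le0.1b.$$
The new partition has at most $N+1$ blocks and scatter at most $T+X_1-Y$. Its K-means cost in the $W$-metric is therefore at most $1.01$.

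If it has $N+1$ blocks, apply Lemma 2 to $W^{1/2}F$. By (S3), some merge adds a matrix $X_2\succeq0$ with
$$\langle W,X_2\rangle\le\frac2{s+1}\le0.04b.$$
If no merge is needed, put $X_2=0$.

With $X=X_1+X_2$ we obtain a move of size at most $1.14b\le z_0$. Its gain is at least
$$(0.99\cdot0.9-1.01\cdot0.14)\,b\ge\frac{25}{s+1}\ge\frac{0.4}K.\qquad∎$$

### E. Completion of the proof

Take the move from Lemma 4. Put $\beta=0.1/K$ and $\widetilde X=X+\beta(T+X)$. Then
$$(1+\beta)T'\preceq T+\widetilde X-Y.$$
Since $M\preceq100\kappa W$ and $100\kappa z_0=10^{-3}$,
$$\langle M,\widetilde X+Y\rangle\le(1+\beta)10^{-3}+\beta\kappa\le1/400.$$

The gain is positive and $Y\preceq T$, so $\langle H,X\rangle\le\langle H,Y\rangle\le1$. Lemma 3 and monotonicity give $(1+\beta)T'\prec I$ and
$$\Phi\big((1+\beta)T'\big)\le\kappa+g\Big(-\frac{0.4}K+2.02\beta\Big)<\kappa.$$
In the original scale, the new scatter $S'$ therefore satisfies
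$$u(S')\le\frac{u(S)}{1+0.1/K}.$$

Start from the partition that Lemma 1 gives for the original $F$. By (S1) it has $\operatorname{tr}S\le384K$. For $u>\operatorname{tr}S$ we have $\Phi(S/u)\le\operatorname{tr}S/(u-\operatorname{tr}S)$. Hence initially
$$u(S)\le(1+1/\kappa)\operatorname{tr}S\le CK.$$

After $O(K\log2K)$ moves, $\|S\|\le u(S)<u_0$. Each move is found by the explicit constructions in Lemmas 1, 2 and 4. The reduction in part A completes the proof. ∎

## Appendix C. Proof of Theorem 2

All weights equal $1$. Let $B$ be any $K$-block model and let $\Pi^*$ be the averaging matrix of its partition. Then $\Pi^*$ is feasible in Step 1, and $(I-\Pi^*)B=0$. Let $P$ be the minimizer and $\Pi$ the output.

We have $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$. The Schatten norms and $\|\cdot\|_{\infty\to1}$ are invariant under transposition and do not increase under multiplication by $\Pi$. In each of them,
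$$\|A-\Pi A\Pi\|_*\le2\|(I-\Pi)A\|_*.\tag{S6}$$

**Schatten norms.** Feasibility of $\Pi^*$ gives
$$\ell_K\le\|(I-\Pi^*)A\|_{S_p}=\|(I-\Pi^*)(A-B)\|_{S_p}\le\|A-B\|_{S_p}.$$
By Theorem 1, $A(I-\Pi)A\preceq(C/\varepsilon)A(I-P)A$. Schatten norms are monotone on positive semidefinite matrices, so $\|(I-\Pi)A\|_{S_p}^2\le(C/\varepsilon)\ell_K^2$. Now apply (S6).

**Cut norm.** Grothendieck's inequality (see [10]) gives, for every real matrix $X$,
$$\|X\|_{\infty\to1}\le\|X\|_{\mathrm G}\le2\|X\|_{\infty\to1}.$$
Fix $v$ with $\|v\|_\infty\le1$ and put $f=Av$. For every soft partition $P'$,
$$\|\Gamma(P')v\|_1=\sum_{x,y}P'_{xy}|f(x)-f(y)|.$$

The vector $Bv$ is constant on the blocks of $\Pi^*$. Therefore
$$\|\Gamma(\Pi^*)v\|_1\le2\|(A-B)v\|_1\le8\|A-B\|_\square.$$
It follows that $\Psi_K\le16\|A-B\|_\square$, so $\ell_K\le\mathrm{OPT}_K$.

For the output, Corollary 1(a) gives
$$\|f-\Pi f\|_1\le\|\Gamma(\Pi)v\|_1\le\frac C\varepsilon\|\Gamma(P)v\|_1\le\frac{16C}\varepsilon\,\ell_K.$$
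Maximize over $v$, apply (S6), and use $\|\cdot\|_\square\le\|\cdot\|_{\infty\to1}$. ∎

## Appendix D. Proof of Theorem 3

**(a)** By the minimax theorem, there is $W\succeq0$ of trace $1$ such that $(b_k-b_\ell)^TW(b_k-b_\ell)\ge\gamma_k^2$ for all $\ell\ne k$. Compare the indicator of $V_k$, pair by pair, with the rows of $B$ measured in this seminorm. This gives
$$\gamma_k^2\,\mathcal E_\Pi(\mathbf 1_{V_k})\le\langle W,B(I-\Pi)B\rangle\le\|(I-\Pi)B\|^2\le(R+\sigma)^2.$$
The last step uses $(I-\Pi)B=(I-\Pi)(B-\Pi A\Pi)$.

A block with $i$ nodes in $V_k$ and $j$ nodes outside contributes $ij/(i+j)\ge\frac12\min(i,j)$ to $\mathcal E_\Pi(\mathbf 1_{V_k})$. It contributes exactly $\min(i,j)$ to $|U_k\triangle V_k|$. This proves the bound. For Algorithm 1, Theorem 2 gives $R\le C\varepsilon^{-1/2}\sigma$.

**(b)** We use the theorem of Marcus, Spielman and Srivastava [18] in the following form. Let $v_1,\dots,v_t$ be independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^T\preceq a^2I$ and $\mathbb E|v_i|^2\le\Delta^2$. Then, with positive probability,
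$$\Big\|\sum_iv_iv_i^T\Big\|\le(a+\Delta)^2.$$
This follows from their isotropic statement by rescaling and adding short deterministic vectors.

Let $z$ attain the minimum defining $\gamma_k$. Send each of the $t$ nodes independently to community $\ell$ with probability $z_\ell$, and let its vector be $b_k-b_\ell$. The theorem applies with $a=\gamma_k\sqrt t$ and $\Delta=\Delta_k$.

Fix an outcome satisfying the bound. Form $\widetilde B$ from $B$ by replacing the row of each moved node with the row of its new community. Then $\|B-\widetilde B\|\le\gamma_k\sqrt t+\Delta_k$. The averaging matrix $\Pi$ of the new partition satisfies $(I-\Pi)\widetilde B=0$, so
$$\|(I-\Pi)A\|\le\sigma+\gamma_k\sqrt t+\Delta_k.$$
Inequality (S6) completes the proof. ∎
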